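# Learning Dynamic Policies with Universal Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust policy learning is practical in one-period problems because one set of nuisance estimates scores every candidate policy. With several periods, each candidate has its own $Q$-function. Nie, Brunskill and Wager avoided this difficulty for when-to-treat rules, at the cost of a weak-signal condition, and left open whether general sequential problems admit such universal scores. We show that the answer depends on whether the learned policy must belong to the class it competes with. If it need not, one run of fitted-$Q$ iteration and one propensity model suffice in any finite-horizon problem. Regret against the best policy in the class is then of order $n^{-1/2}$ plus the product of the two nuisance errors, with no Markov, margin or weak-signal assumption, and without assuming that the class contains an optimal policy. If the learned policy must belong to the class, the same guarantee can require $n^{\Omega(d)}$ calls to an exact regression oracle, already for two-period linear thresholding rules in dimension $d$.

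## 1 Introduction

There is now a satisfactory theory of how to learn a one-period treatment rule from observational data. The analyst estimates a propensity score and an outcome regression, forms doubly robust scores, and maximizes their average over a policy class $\Pi$. The regret of the resulting rule is of order $n^{-1/2}$ plus the product of the two estimation errors (Athey and Wager, 2021; Zhou, Athey and Wager, 2023). The regressions are fitted only once, and $\Pi$ need not contain the optimal rule.

These properties are hard to keep together when decisions are made over time. The doubly robust score of a dynamic policy involves that policy's own $Q$-function, so searching over $\Pi$ appears to require new regressions for every candidate. For rules that choose when to start a treatment, Nie, Brunskill and Wager (2021) constructed *universal* scores, whose nuisance components do not depend on the candidate. Their regret bound, however, contains the propensity error multiplied by the size of the treatment effects. With nonparametric propensity estimates, it gives the $n^{-1/2}$ rate only if those effects vanish as $n$ grows. They left open whether universal scores are possible in general sequential problems.

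This paper answers that question in two parts. Write $\alpha$ for the error of the estimated propensities, and $\beta$ for the error of the $T$ regressions in one run of fitted-$Q$ iteration.

First, universal scores exist for every finite-horizon problem if the learner may leave $\Pi$ in one specific way. Our policy follows a rule from $\Pi$ and keeps a running total of the losses that the fitted $Q$-function attributes to that rule. When the total would exceed a budget, the policy hands over to the greedy policy of the fitted $Q$-function. The rule and the budget are chosen by maximizing one set of scores. Theorem 6 bounds the regret against the best member of $\Pi$ by
$$O\big(n^{-1/2}+\alpha\beta\big).$$
The scores generally have first-order bias, but optimizing the budget forces the bias of the selected policy to be of second order.

Second, leaving $\Pi$ is necessary. Suppose the learner must return a member of $\Pi$, and that $\Pi$ falls short of the unrestricted optimum by about $\Delta$. Theorem 10 gives two-period problems in which regret of order $\alpha\Delta$ persists until the number of fitted regressions is within a polynomial factor of $|\Pi|$. In the same problems, one regression per policy reduces the nuisance term to $\alpha^2$. The signal-dependent term in the bound of Nie et al. is therefore unavoidable for methods that stay in the class and fit few black-box regressions.

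We present the method in Section 2 and discuss earlier work in Section 3.

## 2 Dynamic Policy Learning under Sequential Ignorability

### 2.1 Setup and Notation

We observe $n$ independent trajectories $(S_1,A_1,\dots,S_T,A_T,Y)$ with law $\mathbb P$ and $|Y|\le1$. Let $H_t=(S_{1:t},A_{1:t-1})$, and let $H_{T+1}$ be the whole trajectory. The action $A_t$ lies in a known set $\mathcal A_t(H_t)$ with at most $K+1$ elements, and $e_t(a\mid h)=\mathbb P(A_t=a\mid H_t=h)$. State spaces are arbitrary, and transitions may depend on the entire history. In a when-to-treat problem, $\mathcal A_t=\{0,\dots,K\}$ until a treatment starts and $\mathcal A_t=\{A_{t-1}\}$ afterwards. A terminal state, such as death, is a state with a single available action.

A policy maps each history $h_t$ to an action $\pi(h_t)\in\mathcal A_t(h_t)$. Let $\mathbb P_\pi$ be the law obtained by keeping the conditional laws of the states and the outcome, and choosing actions by $\pi$.

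**Assumption 1** (Consistency and sequential ignorability). The observed states and outcome equal their potential values under the observed actions. Given $H_t$, the action $A_t$ is independent of all later potential states and outcomes.

**Assumption 2** (Overlap). For some $W\ge2$, we have $\prod_{t=1}^Te_t(a_t\mid h_t)\ge1/W$ along every trajectory.

Under these assumptions, the mean potential outcome of $\pi$ is $V(\pi)=\mathbb E_\pi[Y]$ (Robins, 1986). The regret of any policy $\hat\pi$, inside or outside $\Pi$, is
$$R(\hat\pi)=\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi).$$
A learner is *proper* if it always returns a member of $\Pi$.

Nuisance estimates are trained on a separate sample, on which we condition unless we say otherwise. The letters $c$ and $C$ denote positive universal constants, and all suprema are assumed measurable.

### 2.2 Existing Methods

Given propensity estimates $\hat e_t\in(0,1]$, define weights
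$$\hat w_0=1,\qquad \hat w_t=\prod_{s\le t}\frac{1\{A_s=\pi(H_s)\}}{\hat e_s(A_s\mid H_s)}.$$
Inverse propensity weighting averages $\hat w_TY$. It needs no policy-specific regression, but its bias is of first order in the propensity error.

Given also functions $\hat Q_t$, the doubly robust score is (Zhang et al., 2013; Jiang and Li, 2016; Thomas and Brunskill, 2016)
$$\Gamma(\pi)=\sum_{t=1}^T(\hat w_{t-1}-\hat w_t)\,\hat Q_t\big(H_t,\pi(H_t)\big)+\hat w_TY. \tag{1}$$
Its bias is of second order when $\hat Q_t$ estimates $Q^\pi_t(h,a)$, the mean outcome from taking $a$ at $h$ and following $\pi$ afterwards. This requirement forces a new fit for each $\pi$.

Fitted-$Q$ iteration (Murphy, 2005) ignores $\Pi$. It sets $\hat\mu_{T+1}=Y$. For $t=T,\dots,1$, it regresses $\hat\mu_{t+1}$ on $(H_t,A_t)$ to obtain $\hat Q_t\in[-1,1]$, and sets $\hat\mu_t(h)=\max_a\hat Q_t(h,a)$. The greedy policy $\pi_Q$ takes a maximizing action. Without a margin condition, its regret can be of first order in the regression errors
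$$b_t(h,a)=\mathbb E\big[\hat\mu_{t+1}(H_{t+1})\mid H_t=h,A_t=a\big]-\hat Q_t(h,a).$$

### 2.3 Handover Doubly Robust Policy Learning

From now on, $\hat Q$ is the output of fitted-$Q$ iteration, and we use it in (1) for every policy. Let $\hat V(\pi)$ be the sample mean of $\Gamma(\pi)$, and let $\tilde V(\pi)=\mathbb E[\Gamma(\pi)]$. Define the estimated *gap* of an action and the cumulative propensity ratio by
$$g_t(h,a)=\hat\mu_t(h)-\hat Q_t(h,a)\in[0,2],\qquad r_t=\prod_{s\le t}\frac{e_s(A_s\mid H_s)}{\hat e_s(A_s\mid H_s)},\qquad r_0=1.$$
When their arguments are omitted, $b_t$, $g_t$ and $\hat Q_t$ are evaluated at $(H_t,A_t)$. Our starting point is a weighted form of the advantage decomposition of Kakade (2003) and Murphy (2005).

**Lemma 1.** Under Assumptions 1 and 2, every policy $\pi$ satisfies
$$\tilde V(\pi)=\mathbb E[\hat\mu_1]+\mathbb E_\pi\sum_{t=1}^T(r_tb_t-r_{t-1}g_t),\qquad V(\pi)=\mathbb E[\hat\mu_1]+\mathbb E_\pi\sum_{t=1}^T(b_t-g_t). \tag{2}$$

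*Proof.* Let $w_t$ be the weight formed from the true propensities, so that $\hat w_t=r_tw_t$. Since $w_t$ is the density of $H_{t+1}$ under $\mathbb P_\pi$ with respect to $\mathbb P$,
$$\tilde V(\pi)=\mathbb E_\pi\Big[\sum_t(r_{t-1}-r_t)\hat Q_t+r_TY\Big]=\mathbb E_\pi\Big[\hat\mu_1+\sum_tr_t(\hat\mu_{t+1}-\hat Q_t)-\sum_tr_{t-1}g_t\Big].$$
Conditioning on $(H_t,A_t)$ replaces $\hat\mu_{t+1}-\hat Q_t$ by $b_t$. The second identity is the case $\hat e=e$. ∎

Writing $D=\max_t|r_t-1|$ and $G=\sum_tg_t$, we obtain
$$|\tilde V(\pi)-V(\pi)|\le\mathbb E_\pi\Big[D\sum_t|b_t|\Big]+\mathbb E_\pi[DG]. \tag{3}$$
The first term is a product of errors. The second is a propensity error times a signal, as in the bound of Nie et al. However, the gaps are known to the decision-maker before each action is taken, so a policy can cap their sum.

**Definition 1** (Handover policy). For a policy $\pi$, let $c_t=\sum_{s\le t}g_s(H_s,\pi(H_s))$. The handover policy with budget $\lambda\ge0$ is
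$$\pi^\lambda(H_t)=\begin{cases}\pi(H_t)&\text{if }c_t\le\lambda,\\ \pi_Q(H_t)&\text{if }c_t>\lambda.\end{cases}$$

Because $c_t$ is nondecreasing, the switch happens at most once. Choosing the budget is thus itself a when-to-treat problem, in which the treatment is to hand over to $\pi_Q$. We use the grid and the enlarged class
$$\Lambda=\{2^j/n:0\le j\le\lceil\log_2(2nT)\rceil\},\qquad \Pi^+=\{\pi^\lambda:\pi\in\Pi,\ \lambda\in\Lambda\}.$$
The largest budget is never exceeded, so $\Pi\subseteq\Pi^+$.

> **Algorithm 1: Handover Doubly Robust (HDR) Learning**
>
> 1. On the training sample, estimate the propensities and run fitted-$Q$ iteration once, with any regression method.
> 2. On the evaluation sample, define $\hat V$ by (1), with the same estimates for every policy.
> 3. Return a maximizer $\hat\pi$ of $\hat V(\pi^\lambda)$ over $\pi\in\Pi$ and $\lambda\in\Lambda$.

The algorithm does not need to know how accurate the nuisance estimates are.

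**Remark 2.** Fix $\lambda$ and a trajectory. The score $\Gamma(\pi^\lambda)$ depends on $\pi$ only through the first time at which $\pi$ disagrees with the observed action, and the action it recommends then. After that time, either the weights are zero or $\pi_Q$ is in control. Each trajectory therefore contributes a table of at most $KT+1$ scores, computed without reference to $\Pi$. Step 3 amounts to $O(\log(nT))$ searches over $\Pi$, each with an objective of the linear form used by Nie et al.

## 3 Related Work

The closest work is that of Nie, Brunskill and Wager (2021), from which we take the goal of universal scores and the use of an advantage decomposition to reach it. Their advantage doubly robust (ADR) learner is proper. It is specific to when-to-treat rules, and it is not robust to errors in the estimated probability of remaining untreated.

Using one fitted optimal $Q$-function in (1) for all candidates is a computational shortcut proposed by Zhang et al. (2013). The score is theirs. What we add is the handover, which gives that score a product-rate guarantee. Proposition 9 also shows when the original shortcut is enough.

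Backward induction avoids per-policy fits by learning one stage at a time (Liu et al., 2018). Sakaguchi (2024) proves $n^{-1/2}$ regret for a doubly robust version. His main analysis takes $\Pi$ to be a product of stagewise classes, and requires the later-stage classes to contain rules that are best in their class at almost every history. We need neither condition. Chen et al. (2026) train one network across a finite list of policies in order to stabilize their evaluation, and still estimate a $Q$-function for each policy. Hu, Kallus and Uehara (2021) obtain fast rates for greedy policies under a margin condition. In the one-period setting, Bibaut et al. (2026) also use optimality along a one-dimensional family of policies to obtain a product-form remainder. Their family is a natural gradient flow for an entropy-regularized value.

Our lower bound is in an optimization-oracle model, as in Hazan and Koren (2016). Rohatgi and Foster (2025) study which regression oracles suffice for reinforcement learning in block MDPs. The orthogonal systems we use come from the statistical query literature (Blum et al., 1994; Kalai et al., 2008), although our learner sees individual observations and receives exact answers. Hiding confounding in a rough function of the state follows Robins and Ritov (1997) and Jin and Syrgkanis (2024).

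## 4 Regret Bounds

We first control the sampling error of $\hat V$, and then its bias at the two policies that matter: the one selected and the one it is compared with.

Given a distribution on trajectories, the Hamming distance between $\pi$ and $\pi'$ is the probability that $\pi(H_t)\ne\pi'(H_t)$ for some $t$. Let $N(\varepsilon,\Pi)$ be the supremum of the corresponding covering numbers over finitely supported distributions.

**Assumption 3** (Entropy). The following quantity is finite:
$$\kappa(\Pi)=\sqrt{\log(TW)}+\int_0^1\sqrt{\log N(x^2/W,\Pi)}\,dx.$$

This holds under the entropy condition of Nie et al.

**Assumption 4** (Bounded ratios). For some $\rho\ge1$, we have $1/\rho\le r_t\le\rho$ for all $t$ along every trajectory.

If $\hat e$ also satisfies Assumption 2, we may take $\rho=W$. If $\hat e$ is uniformly consistent and $T,W$ are fixed, we may take $\rho\to1$.

**Lemma 3.** Let $\varepsilon_n=\sup_{\pi\in\Pi^+}|\hat V(\pi)-\tilde V(\pi)|$. Under Assumptions 2–4,
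$$\mathbb E[\varepsilon_n]\le C\rho\Big(\kappa(\Pi)\sqrt{W/n}+\kappa(\Pi)^2\,W/n\Big).$$

We measure nuisance errors along the trajectories that handover policies can generate. For $t\le T+1$, let $B_t^2=\mathbb E_{\pi_Q}[(\sum_{s=1}^T|b_s|)^2\mid H_t]$, where the expectation continues the history $H_t$ greedily. Let $B=\max_tB_t$, and set
$$\alpha=\sup_{\pi\in\Pi^+}\big(\mathbb E_\pi D^2\big)^{1/2},\qquad\beta=\sup_{\pi\in\Pi}\big(\mathbb E_\pi B^2\big)^{1/2}.$$
Both are controlled by ordinary root mean squared errors:
$$\alpha\le\rho\sqrt W\sum_t\|e_t/\hat e_t-1\|_{L^2(\mathbb P)},\qquad \beta\le\sqrt{(T+1)W}\sum_t\|b_t\|_{L^2(\mathbb P)}. \tag{4}$$
To see this, use $D\le\rho\sum_t|e_t/\hat e_t-1|$ and $B^2\le\sum_tB_t^2$. Then note that $d\mathbb P_{\pi'}/d\mathbb P\le W$ for every policy $\pi'$, including one that switches from $\pi$ to $\pi_Q$ at a fixed time.

The next lemma is the main step. A large budget can compete with smaller ones only if the extra gaps it permits are repaid by regression errors. This bounds the gaps in terms of those errors.

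**Lemma 4.** Suppose Assumptions 1, 2 and 4 hold, and let $J$ be either $V$ or $\tilde V$. Let $\pi\in\Pi$, $\lambda\in\Lambda$ and $\varepsilon\ge0$ satisfy
$$J(\pi^\lambda)\ge J(\pi^{\lambda'})-\varepsilon\quad\text{for all }\lambda'\in\Lambda. \tag{5}$$
Then, for every $x>0$,
$$\mathbb E_{\pi^\lambda}\big[G\min(G,x)\big]\le64\rho^4\beta^2+4x(\rho\varepsilon+1/n).$$

Apart from the effect of the grid, an optimal budget thus gives $G$ a root mean square of order $\beta$, however large the treatment effects are. The weak-signal condition holds automatically at such a policy.

**Lemma 5.** In the setting of Lemma 4,
$$|\tilde V(\pi^\lambda)-V(\pi^\lambda)|\le9\rho^2\alpha\beta+4(\rho-1)(\rho\varepsilon+1/n).$$

We apply this once with $J=\tilde V$ and once with $J=V$.

**Theorem 6.** Under Assumptions 1–4, the output of Algorithm 1 satisfies, for every realization of the sample,
$$R(\hat\pi)\le\big(2+8\rho(\rho-1)\big)\varepsilon_n+18\rho^2\alpha\beta+8(\rho-1)/n. \tag{6}$$
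Consequently,
$$\mathbb E\big[R(\hat\pi)_+\big]\le C\rho^3\kappa(\Pi)\sqrt{W/n}+18\rho^2\alpha\beta. \tag{7}$$

Combining (4), (7) and Cauchy–Schwarz gives the dynamic counterpart of the one-period guarantee.

**Corollary 7.** Suppose Assumptions 1–4 hold with $T$, $W$, $\rho$ and $\kappa(\Pi)$ bounded. Suppose that, averaging over the training sample,
$$\mathbb E\|e_t/\hat e_t-1\|^2_{L^2(\mathbb P)}=O(n^{-2\kappa_e}),\qquad\mathbb E\|b_t\|^2_{L^2(\mathbb P)}=O(n^{-2\kappa_Q})$$
for each $t$, where $\kappa_e+\kappa_Q\ge1/2$. Then $\mathbb E[R(\hat\pi)_+]=O(n^{-1/2})$.

Nothing is assumed about $Q^\pi$ for any $\pi\in\Pi$. If $\kappa_e=\kappa_Q=1/4$ and treatment effects have fixed size, the general guarantees for inverse propensity weighting, fitted-$Q$ iteration and ADR are all of order $n^{-1/4}$, while that for HDR is of order $n^{-1/2}$. The condition on $b_t$ differs from the outcome-model condition for ADR: we estimate the value of waiting and then acting greedily, whereas ADR estimates the value of waiting exactly one period.

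**Example 2** (When-to-treat rules). In general $W$ may be exponential in $T$, as for any method that weights whole trajectories. Under the overlap condition of Nie et al., each treatment starts with probability at least $\eta/T$ per period, and waiting has probability at least $1-1/T$. For $T\ge2$ we may then take $W=3T/\eta$, with or without a terminal state. Handover policies are again when-to-treat policies.

Consider rules that start a given treatment when a linear function of $d$ features of the history first becomes positive. Haussler's (1995) covering bound, applied to the features pooled over time, gives $\log N(\varepsilon,\Pi)\le Cd\log(2T/\varepsilon)$. For bounded $\rho$, the regret is therefore of order
$$\sqrt{\frac{dT\log(T/\eta)}{\eta n}}+\alpha\beta .$$

If only the error levels are known, the product term cannot be removed. The following is a regret version of the lower bound of Jin and Syrgkanis (2024) for estimation.

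**Proposition 8.** Let $T=1$, let $\Pi$ consist of the two constant policies, and let $\alpha_0,\beta_0\in(0,1/2]$. Every learner, proper or not, has worst-case expected regret at least $\alpha_0\beta_0/4$ over the problems in which $\hat e=1/2$ and $\hat Q=0$ have errors $\alpha\le\alpha_0$ and $\beta\le\beta_0$.

## 5 Learning without Leaving the Class

A handover policy respects the action sets, but it may use covariates that $\Pi$ excludes, and it is harder to interpret. It is appropriate when $\Pi$ is a benchmark. We now consider the case in which $\Pi$ is a binding constraint. Write
$$\operatorname{Gap}(\Pi)=\sup_{\text{all }\pi}V(\pi)-\sup_{\pi\in\Pi}V(\pi).$$

**Proposition 9.** Suppose Assumptions 1, 2 and 4 hold with $\rho\le3/2$. Any maximizer $\check\pi$ of $\hat V$ over $\Pi$ satisfies
$$R(\check\pi)\le4\varepsilon_n+12(\rho-1)\beta+4(\rho-1)\operatorname{Gap}(\Pi).$$

The last term is of first order in the propensity error. We show that removing it can take nearly as many regressions as there are policies.

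**Definition 3** (Regression fit). Let $\mathcal F$ be a finite ordered class of real functions of $S_1$. In one *fit*, the learner submits finitely many points $s_i$ and arbitrary losses $\ell_i:\mathbb R\to\mathbb R$. It receives the first function in $\mathcal F$ that minimizes $\sum_i\ell_i(f(s_i))$.

This covers weighted least squares with arbitrary pseudo-outcomes, logistic regression, and the search for the worst-balanced function under a given set of weights. Queries may depend on all the data and on earlier answers. The learner may randomize and has unlimited computing power, but it has access to $\mathcal F$ only through fits.

We consider when-to-treat problems with $T=2$ and $K=1$. The policies in $\Pi$ wait at time 1, and treat at time 2 when $\pi(X)=1$, where $X$ is a component of $S_2$. Call $\Pi$ *$(M,\gamma)$-rich* if there are a law $\nu$ for $X$ and mean-zero orthonormal functions $\psi_1,\dots,\psi_M\in L^2(\nu)$ such that
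$$|\psi_j|\le2\quad\text{and}\quad\sup_{\pi\in\Pi}\mathbb E_\nu[\psi_j\pi]\ge\gamma\qquad\text{for every }j.$$

**Theorem 10.** There is a universal constant $C_0$ with the following property. Let $\Pi$ be $(M,\gamma)$-rich, let $\alpha\in(0,1/8]$ and $\Delta\in(0,1]$, and suppose that
$$M\ge\max(n^3,\,80/\gamma^2),\qquad n\alpha^2\ge C_0\log^4M.$$
Then there is a finite family of problems, each equipped with a class $\mathcal F$ and satisfying Assumptions 1 and 2 with $W=7$, such that:

(a) In every problem, $|Y|\le\Delta$ and $\Delta/3\le\operatorname{Gap}(\Pi)\le\Delta/2$. The learner is given the exact optimal $Q$-function, and propensity estimates with $|r_t-1|\le3\alpha$.

(b) We have $\log|\mathcal F|\le Cn\alpha^2$. The class $\mathcal F$ approximates $e_1(0\mid\cdot)$ and every $Q^\pi_1(\cdot,0)$, $\pi\in\Pi$, to within $1/n$ uniformly. The other nuisance components of (1) are known.

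(c) If $\Pi$ has a $1/n$-net in $L^1(\nu)$ of size $N_0\le e^{n\alpha^2}$, then some proper learner making $N_0$ fits has expected regret at most $C(\sqrt{\log(2N_0)/n}+\alpha^2)$ in every problem.

(d) Every proper learner making at most $M/(540n^3)$ fits has expected regret at least $\gamma\alpha\Delta/20$ in some problem.

By (a) and Theorem 6, HDR incurs no nuisance term in these problems, even without making a fit.

For example, let $\psi_1,\dots,\psi_M$ be the nonconstant parities on $\{\pm1\}^d$ and let $\Pi=\{(1+\psi_j)/2\}$. Then $M=|\Pi|$ and $\gamma=1/2$. For this class, the last term of Proposition 9 is optimal up to a constant among proper learners making at most $|\Pi|/(540n^3)$ fits. The obstruction also applies to standard policy classes.

**Corollary 11.** Let $\Pi=\{1\{\theta^\top X>\theta_0\}:\theta\in\mathbb R^d,\theta_0\in\mathbb R\}$, and let $\alpha=n^{-\kappa_e}$ for a fixed $\kappa_e\in(0,1/2)$. Suppose $d\ge3$, $q\ge1$ and $d+\log q=n^{o(1)}$. For large $n$, there is a family satisfying (a)–(c), with $\log N_0\le Cd\log n$, on which every proper learner making at most $q$ fits has worst-case expected regret at least
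$$\frac{c\,\Delta\,n^{-\kappa_e}}{\sqrt d\,(n^3q)^{1/d}}.$$

Two regimes are of interest. First, fix $d$, take $\Delta=1$, and let $\kappa_e>1/4$, so that the usual product-rate condition holds for every policy. Proper regret $n^{-1/2+o(1)}$ is then attainable, but only with at least $n^{(1/2-\kappa_e)d-3-o(1)}$ fits.

Second, take $d=\lceil\log^2n\rceil$ and $\Delta=n^{-\kappa_\delta}$. Even $2^d$ fits then leave regret at least $c\,n^{-(\kappa_e+\kappa_\delta)}/\log n$. Up to the logarithm, this is the signal-dependent term in the ADR bound. It appears although the outcome regressions used by ADR are known exactly in our construction.

These lower bounds concern black-box use of the regression class. They do not rule out methods that exploit the structure of a particular $\mathcal F$.

## A Proofs

**Proof of Lemma 3.** The weights $\hat w_t$ are nondecreasing until they drop to zero. Hence $|\Gamma(\pi)|\le2\max_{t\ge0}\hat w_t\le2\rho\max_{t\ge0}w_t$. The true weights form a nonnegative martingale with mean one, bounded by $W$. Doob's inequality gives $\mathbb P(\max_tw_t>y)\le1/y$, and so $\mathbb E\max_tw_t^2\le2W$. The scores therefore have the constant envelope $F=2\rho W$, and second moments at most $\delta^2F^2$ with $\delta^2=2/W$.

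Fix a finitely supported distribution $\mathbb Q$. If two policies agree along a trajectory, so do their handover policies with a common budget. For a fixed $\pi$ and $\lambda<\lambda'$, the policies $\pi^\lambda$ and $\pi^{\lambda'}$ disagree with probability at most $f(\lambda')-f(\lambda)$, where $f(\lambda)=\sum_t\mathbb Q(c_t\le\lambda)\in[0,T]$. Grouping budgets by $\lfloor f(\lambda)/\varepsilon\rfloor$ gives
$$N(2\varepsilon,\Pi^+)\le(1+T/\varepsilon)\,N(\varepsilon,\Pi).$$
Policies that agree along a trajectory have the same score on it. Thus the scores have an $L^2(\mathbb Q)$ cover of radius $xF\sqrt{8/W}$ and size at most $(1+TW/x^2)N(x^2/W,\Pi)$.

Let $\mathcal N(z)$ be the largest $L^2(\mathbb Q)$ covering number of the scores at radius $zF$, and let $I=\int_0^\delta\sqrt{1+\log\mathcal N(z)}\,dz$. The substitution $z=x\sqrt{8/W}$ gives $I\le C\kappa(\Pi)/\sqrt W$.

For a class with constant envelope $F$ and second moments at most $\delta^2F^2$, where $\delta\le1$, Theorem 5.2 of Chernozhukov, Chetverikov and Kato (2014) bounds the expected supremum of the centered sample means by
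$$CF\Big(\frac I{\sqrt n}+\frac{I^2}{\delta^2n}\Big).$$
Substituting $F$, $\delta$ and the bound on $I$ proves the lemma. ∎

**Proof of Lemma 4.** We treat $J=\tilde V$. For $J=V$, replace each $r_t$ by 1.

We compare all budgets on one trajectory drawn from $\mathbb P_\pi$. Let $\tau(\lambda')$ be the first $t$ with $c_t>\lambda'$, or $T+1$ if there is none. This is a stopping time for the histories. Before it, $\pi^{\lambda'}$ follows $\pi$. From it onwards, $\pi^{\lambda'}$ follows $\pi_Q$, whose gaps are zero.

Let $m_t=\mathbb E_{\pi_Q}[\sum_{s=1}^Tr_sb_s\mid H_t]$, so that $|m_t|\le\rho B$. By Lemma 1,
$$J(\pi^{\lambda'})=\mathbb E[\hat\mu_1]+\mathbb E_\pi\Big[m_{\tau(\lambda')}-\sum_{t<\tau(\lambda')}r_{t-1}g_t\Big]. \tag{8}$$
Put $c_0=0$ and $\bar G=c_{\tau(\lambda)-1}\le\lambda$. The law of $\bar G$ under $\mathbb P_\pi$ is the law of $G$ under $\mathbb P_{\pi^\lambda}$.

Take $\lambda'\in\Lambda$ with $\lambda'<\lambda$. If $\bar G\le\lambda'$, the two stopping times coincide. If $\bar G>\lambda'$, then
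$$\sum_{\tau(\lambda')\le t<\tau(\lambda)}r_{t-1}g_t\ \ge\ \frac{\bar G-c_{\tau(\lambda')-1}}\rho\ \ge\ \frac{\bar G-\lambda'}\rho .$$
Subtracting the two instances of (8) and using (5) gives
$$\mathbb E_\pi(\bar G-\lambda')_+\le\rho\varepsilon+2\rho^2\,\mathbb E_\pi\big[B\,1\{\bar G>\lambda'\}\big]. \tag{9}$$
This also holds for $\lambda'\ge\lambda$, because the left side is then zero.

Let $\varepsilon'=\rho\varepsilon+1/n$. We claim that, for every real $y>0$,
$$\mathbb E_\pi(\bar G-y)_+\le\varepsilon'+2\rho^2\,\mathbb E_\pi\big[B\,1\{2\bar G>y\}\big]. \tag{10}$$
For $y\ge\lambda$, the left side is zero. For $1/n\le y<\lambda$, apply (9) with the grid point in $(y/2,y]$. For $y<1/n$, apply (9) with $\lambda'=1/n$ and use $(\bar G-y)_+\le(\bar G-1/n)_++1/n$.

Now integrate (10) over $0<y<x$, using
$$\int_0^x(\bar G-y)_+\,dy\ge\tfrac12\bar G\min(\bar G,x),\qquad\int_0^x1\{2\bar G>y\}\,dy\le2\min(\bar G,x).$$
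Let $\Psi=\mathbb E_\pi[\bar G\min(\bar G,x)]$, which is at least $\mathbb E_\pi[\min(\bar G,x)^2]$. By Cauchy–Schwarz,
$$\Psi/2\le x\varepsilon'+4\rho^2\beta\sqrt\Psi\le x\varepsilon'+\Psi/4+16\rho^4\beta^2 .$$
Rearranging proves the lemma. ∎

**Proof of Lemma 5.** Let $a=\rho-1$, so that $D\le a$. If $a=0$, there is no bias, so assume $a>0$. Since
$$\mathbb E_{\pi^\lambda}\Big(\sum_t|b_t|\Big)^2=\mathbb E_\pi B^2_{\tau(\lambda)}\le\beta^2,$$
the first term of (3) is at most $\alpha\beta$. For the second term, every $x>0$ satisfies
$$DG\le\frac ax\,G\min(G,x)+\frac{x}{4a}D^2 .$$
This follows from $D\le a$ when $G>x$, and from the arithmetic–geometric mean inequality when $G\le x$. By Lemma 4,
$$\mathbb E_{\pi^\lambda}[DG]\le4a(\rho\varepsilon+1/n)+\frac{64a\rho^4\beta^2}{x}+\frac{x\alpha^2}{4a}.$$
The infimum over $x$ of the sum of the last two terms is $8\rho^2\alpha\beta$. ∎

**Proof of Theorem 6.** Fix $\pi\in\Pi$, and let $\pi^\dagger$ maximize $V$ over $\{\pi^\lambda:\lambda\in\Lambda\}$. Then $V(\pi^\dagger)\ge V(\pi)$, and $\pi^\dagger$ satisfies (5) with $J=V$ and $\varepsilon=0$.

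Since $\hat\pi$ maximizes $\hat V$ over $\Pi^+$, we have $\tilde V(\hat\pi)\ge\tilde V(\pi')-2\varepsilon_n$ for all $\pi'\in\Pi^+$. In particular, $\hat\pi$ satisfies (5) with $J=\tilde V$ and $\varepsilon=2\varepsilon_n$. It also follows that
$$V(\pi)-V(\hat\pi)\le2\varepsilon_n+|\tilde V(\pi^\dagger)-V(\pi^\dagger)|+|\tilde V(\hat\pi)-V(\hat\pi)|.$$
Applying Lemma 5 to both bias terms gives (6).

If $\kappa(\Pi)\sqrt{W/n}\le1$, then (7) follows from (6) and Lemma 3. Otherwise it follows from $R\le2$. ∎

**Proof of Proposition 8.** Draw $\theta\in\{\pm1\}$ and $u\in\{\pm1\}^L$ uniformly and independently. Let $S_1=(l,\sigma)$ be uniform on $\{1,\dots,L\}\times\{\pm1\}$, and let $U=\sigma u_l$. Treat with probability $(1-\alpha_0U)/2$. Without treatment, $Y=0$. With treatment, $Y\in\{\pm1\}$ has mean $\theta\beta_0(U+\alpha_0)/2$. The required error bounds hold, and the value of the better constant policy averages to $\alpha_0\beta_0/4$ over $\theta$.

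Suppose the $n$ sampled labels $l$ are distinct, which has probability tending to one as $L\to\infty$. Because $\mathbb E[(1-\alpha_0U)(U+\alpha_0)]=0$, the data are then independent of $\theta$. Any learned policy has value
$$V(\hat\pi)=\tfrac12\theta\beta_0\big(\mathbb E[U\hat\pi(S_1)]+\alpha_0\,\mathbb E[\hat\pi(S_1)]\big),$$
where the expectations are over a new state. The second term has posterior mean zero. In the first term, unsampled labels contribute posterior mean zero, and sampled labels contribute at most $n/L$. Letting $L\to\infty$ proves the claim. ∎

**Proof of Proposition 9.** Let $V^{\rm opt}$ be the unrestricted optimal value, and let $a=\rho-1$. Lemma 1 applied to $\pi_Q$ gives $\mathbb E[\hat\mu_1]\le V^{\rm opt}+\beta$. Applied to $\pi\in\Pi$, it then gives $\mathbb E_\pi G\le V^{\rm opt}-V(\pi)+2\beta$. By (3),
$$|\tilde V(\pi)-V(\pi)|\le a\big(V^{\rm opt}-V(\pi)+3\beta\big).$$
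Hence $R(\check\pi)\le2\varepsilon_n+a\big(2\operatorname{Gap}(\Pi)+6\beta+R(\check\pi)\big)$. The claim follows because $a\le1/2$. ∎

For Theorem 10 we need a fact about halfspaces of the cube: a moderately biased product measure can make a very small halfspace likely only if it is biased in one particular direction. Splitting the coefficients into large and small ones is the method of Montgomery-Smith (1990).

**Proposition 12.** Let $1\le k\le L$ be integers, and suppose that $\mathcal H=\{v\in\{\pm1\}^L:\langle w,v\rangle>\theta\}$ has uniform measure less than $22^{-k}$. Then there is a vector $\omega$ with $\|\omega\|_2\le1$ such that the following holds. If $v$ has independent coordinates and its mean $m$ satisfies $\|m\|_\infty\le1/2$ and $\langle\omega,m\rangle\le\sqrt k/12$, then
$$\mathbb P(v\in\mathcal H)\le2e^{-k/288}.$$

*Proof.* Split $w=w'+w''$, where $w'$ keeps the $k$ coordinates of largest magnitude. Let $a$ be the smallest of these $k$ magnitudes, and let $z=\|w''\|_2$. We first show that
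$$\theta\ge\|w'\|_1-ka/4+\sqrt k\,z/6. \tag{11}$$

Suppose $z^2\le2ka^2$. Then $\sqrt kz/6\le ka/4$. A uniform $v$ satisfies $\langle w',v\rangle=\|w'\|_1$ and $\langle w'',v\rangle\ge0$ with probability at least $2^{-k-1}$. This event is too large to be contained in $\mathcal H$, so $\theta\ge\|w'\|_1$, which gives (11).

Suppose instead that $z^2>2ka^2$. Every squared coordinate of $w''$ is then below $z^2/(2k)$. Filling blocks greedily, we can partition these coordinates into $k$ blocks, each with squared norm at least $z^2/(2k)$. By the Paley–Zygmund inequality and symmetry, a Rademacher sum is at least half its standard deviation with probability at least $3/32$. Therefore
$$\langle w,v\rangle\ge\|w'\|_1+\sqrt k\,z/(2\sqrt2)$$
with probability at least $(3/64)^k>22^{-k}$, and (11) follows as before.

Now take $\omega=w''/z$, or $\omega=0$ if $z=0$, and let $v$ be as in the statement. Assign an arbitrary sign to zero coefficients. Each of the $k$ leading coordinates of $v$ disagrees with the sign of $w$ with probability at least $1/4$. By Hoeffding's inequality, at least $k/8$ of them disagree, except with probability $e^{-k/32}$. In that case $\langle w',v\rangle\le\|w'\|_1-ka/4$.

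Hoeffding's inequality also gives $\langle\omega,v\rangle\le\sqrt k/6$, except with probability $e^{-k/288}$. When both events hold, (11) shows that $v\notin\mathcal H$. ∎

**Proof of Theorem 10.** Put $L=10n^2$ and $k=\lceil72^2n\alpha^2\rceil$. For $C_0$ large, $n$ is large and $k\le L$.

*The problems.* They are indexed by $j\le M$ and $u\in\{\pm1\}^L$. The state $S_1=(l,\sigma)$ is uniform on $\{1,\dots,L\}\times\{\pm1\}$, so $U=\sigma u_l$ is a uniform sign. The probability of waiting at time 1 is
$$e_1(0\mid S_1)=\tfrac34(1-\alpha U).$$
After treatment at time 1, $S_2$ is a fixed state and $Y=0$. After waiting, $S_2=(X,Z)$ has density
$$1+Z\psi_j(X)(U+\alpha)/8$$
with respect to the product of $\nu$ and the uniform law on $Z\in\{\pm1\}$. Treatment then starts with probability $1/4$. The outcome is $\Delta Z$ if it starts and $0$ otherwise. Generating the actions with independent randomness gives Assumption 1, and Assumption 2 holds with $W=7$.

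Direct calculation gives, for $\pi\in\Pi$,
$$Q_1^\pi(S_1,0)=\tfrac18\Delta(U+\alpha)\,\mathbb E_\nu[\psi_j\pi],\qquad V(\pi)=\tfrac18\Delta\alpha\,\mathbb E_\nu[\psi_j\pi]. \tag{12}$$
The optimal policy waits, and then treats if $Z=1$. Since $\mathbb E_\nu\psi_j=0$, its value is $\Delta/2$ from every initial state. For the same reason, waiting and then always treating has value $0$ from every initial state. The optimal $Q$-function and the outcome regressions of ADR are therefore the same in all problems. We give these to the learner, together with the estimate $3/4$ of both waiting probabilities. This proves (a).

*The regression class.* By Sauer's lemma, open halfspaces cut out at most $2^{(L+1)^2}$ subsets of the cube. Draw $(L+1)^222^k$ uniform points. They all miss a given subset of measure at least $22^{-k}$ with probability at most $e^{-(L+1)^2}$. By a union bound, there is a set $\mathcal D$ of at most that many points that meets every halfspace of measure at least $22^{-k}$. Fix such a set.

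Let $\mathcal F$ consist of the functions
$$f_{a,b,v}(l,\sigma)=a+b\,\sigma v_l,\qquad a,b\in n^{-1}\mathbb Z\cap[-1,1],\quad v\in\mathcal D\cup\{u\}.$$
Let $\mathcal F_0$ be the subclass with $v\in\mathcal D$, and list it first, in a fixed order. The bound on $\log|\mathcal F|$ follows from $\log n\le n\alpha^2$. The approximation claims follow by rounding the coefficients in $e_1$ and in (12). This proves (b).

*One fit per policy.* On half of the sample, regress $\Delta Z\pi(X)$ on $S_1$ among the units that waited, separately for each $\pi$ in the net. Bernstein's inequality and a union bound give the usual guarantee for least squares over a finite bounded class. With probability at least $1-1/n$, all these fits $\hat Q_1^\pi$ have squared $L^2$ error at most
$$C\big(n^{-2}+\log(nN_0|\mathcal F|)/n\big)\le C\alpha^2.$$
On the other half, use (1) with $\hat Q_1^\pi$ and the known second-stage quantities, and maximize over the net. The scores are bounded. Their bias is $\mathbb E_\pi[(r_1-1)(Q^\pi_1-\hat Q^\pi_1)]$, which is at most $C\alpha^2$ in magnitude on the event above. Hoeffding's inequality, a union bound over the net, and (12) prove (c).

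*The posterior.* To prove (d), draw $j$ and $u$ uniformly and independently. With probability at least $19/20$, the sampled labels $l_1,\dots,l_n$ are distinct. Condition on initial states with distinct labels. The signs $U_i$ are then independent and uniform.

Let $O$ denote the rest of an observation. Let $P_0$ be its law when the probability of waiting at time 1 is $3/4$ and the density of $S_2$ is 1. Since $(1-\alpha U)(U+\alpha)=(1-\alpha^2)U$, the joint law of $(U,O)$ given $j$ is $\frac12\big(1+U\zeta_j(O)\big)P_0(dO)$, where
$$\zeta_j(O)=\begin{cases}3\alpha&\text{if }A_1=1,\\ -\alpha+(1-\alpha^2)Z\psi_j(X)/8&\text{if }A_1=0.\end{cases}$$
Summing over $U$ shows that the data are independent of $j$. Given the data and $j$, the coordinates of $u$ are independent. Their mean vector $m^j$ has entry $\sigma_i\zeta_j(O_i)$ at $l_i$ and is zero elsewhere. Thus $\|m^j\|_\infty\le3/8$, and
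$$m^j=m^0+(1-\alpha^2)\,y^j/8,\qquad\|m^0\|_2\le3\alpha\sqrt n\le\sqrt k/24. \tag{13}$$
Here $y^j$ has entry $\sigma_iZ_i\psi_j(X_i)$ at the label of each unit that waited, and is zero elsewhere.

*Each direction detects few indices.* Let $s=\lceil\alpha^{-2}\rceil\le n$. Give each unit treated at time 1 an independent dummy $X_i\sim\nu$, so that $X_1,\dots,X_n$ are independent draws from $\nu$.

We use the restricted isometry theorem for bounded orthonormal systems (Foucart and Rauhut, 2013, Theorem 12.31). For a system bounded by 2 and $n\ge Cs\log^4M$, it implies that, with probability at least $1-M^{-\log^3M}$,
$$\sum_{i=1}^n\Big(\sum_jx_j\psi_j(X_i)\Big)^2\le2n\|x\|_2^2\quad\text{for all }x\text{ with at most }s\text{ nonzero entries}. \tag{14}$$
The sample size condition holds for $C_0$ large, and the failure probability is at most $1/20$.

Suppose (14) holds, and take any $\omega$ with $\|\omega\|_2\le1$. If $\langle\omega,m^j\rangle>\sqrt k/12$, then (13) gives $\langle\omega,y^j\rangle>\sqrt k/3\ge24\alpha\sqrt n$. If $s$ indices had this property, summing over them would give
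$$24s\alpha\sqrt n<\Big\|\sum_jy^j\Big\|_2\le\sqrt{2ns},$$
which contradicts $s\ge\alpha^{-2}$. So fewer than $s$ indices have this property.

Now let $\mathcal H$ be any halfspace that misses $\mathcal D$ and is determined by the data and the learner's random seed. Its uniform measure is less than $22^{-k}$. Proposition 12, averaged over $j$, gives
$$\mathbb P(u\in\mathcal H\mid\text{data, seed})\le s/M+2e^{-k/288}\le3n/M. \tag{15}$$

*The fits rarely depend on $u$.* Consider a reference run of the learner, with the same data and seed, in which its at most $q\le M/(540n^3)$ fits are answered from $\mathcal F_0$. The queries in this run, and its output $\pi_0\in\Pi$, depend only on the data and the seed.

Fix a query and a pair $(a,b)$. Each term of the loss of $f_{a,b,v}$ depends on one coordinate of $v$, so the loss is an affine function of $v\in\{\pm1\}^L$. The vectors whose loss is strictly below that of every member of $\mathcal D$ therefore form a halfspace that misses $\mathcal D$.

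There are at most $9n^2q$ such halfspaces. If $u$ lies in none of them, then by induction the actual run receives the same answers as the reference run and returns $\pi_0$. By (15), the runs differ with conditional probability at most $27n^3q/M\le1/20$.

Finally, Bessel's inequality shows that $\mathbb E_\nu[\psi_j\pi_0]>\gamma/2$ for at most $4/\gamma^2\le M/20$ indices, and $j$ is independent of $\pi_0$. Outside four events, each of probability at most $1/20$, equation (12) therefore gives regret at least $\gamma\alpha\Delta/16$. The regret of a proper learner is nonnegative, so its average over the family is at least $\gamma\alpha\Delta/20$. This proves (d). ∎

**Proof of Corollary 11.** Let $\nu$ be uniform on $[-1/2,1/2]^d$, and let $m\ge3$ be an integer. The $M=m^d$ functions
$$\psi_\xi(x)=\sqrt2\sin(2\pi\,\xi^\top x),\qquad\xi\in\{m+1,\dots,2m\}^d,$$
are orthonormal and have mean zero. In this proof, $\pi$ denotes the numerical constant.

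The variable $\xi^\top X$ has a symmetric log-concave density $p\le1/4$, and standard deviation $\varsigma\le m\sqrt{d/3}$. By Chebyshev's inequality and the monotonicity of $p$ on $[0,\infty)$,
$$\tfrac12\le\mathbb P\big(\tfrac12<|\xi^\top X|\le2\varsigma\big)\le4\varsigma\,p(\tfrac12).$$
Since $\psi_\xi$ has mean zero,
$$\mathbb E_\nu\big[\psi_\xi1\{\xi^\top X>0\}\big]+\mathbb E_\nu\big[\psi_\xi1\{\xi^\top X<\tfrac12\}\big]=\sqrt2\int_0^{1/2}\sin(2\pi y)\,p(y)\,dy\ge\frac{\sqrt2}{8\pi\varsigma}.$$
One of the two terms on the left is therefore at least $\gamma=1/(21m\sqrt d)$, so $\Pi$ is $(m^d,\gamma)$-rich.

Choose $m=\max\{3,\lceil(540n^3q)^{1/d}\rceil\}\le25(n^3q)^{1/d}$. Then $M\ge540n^3q$ and $\log M=n^{o(1)}$. Also, since $d\ge3$,
$$M\gamma^2\ge M^{1/3}/(441d)\ge n/(441d).$$
All conditions of Theorem 10 hold for large $n$, and part (d) gives the stated bound. The bound on $N_0$ is Haussler's (1995) covering bound for a class of VC dimension $d+1$. ∎

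## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.

Bibaut, A., Zenati, H., Rahier, T. and Kallus, N. (2026). Functional natural policy gradients. arXiv:2603.28681.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Chen, W., Pan, W., Gan, K. and Wang, F. (2026). Smooth multi-policy causal effect estimation in longitudinal settings. arXiv:2605.14284.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.

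Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Hu, Y., Kallus, N. and Uehara, M. (2021). Fast rates for the regret of offline reinforcement learning. *COLT*.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kakade, S. (2003). *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London.

Kalai, A., Klivans, A., Mansour, Y. and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing* 37.

Liu, Y., Wang, Y., Kosorok, M., Zhao, Y. and Zeng, D. (2018). Augmented outcome-weighted learning for estimating optimal dynamic treatment regimens. *Statistics in Medicine* 37.

Montgomery-Smith, S. (1990). The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109.

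Murphy, S. (2005). A generalization error for Q-learning. *Journal of Machine Learning Research* 6.

Nie, X., Brunskill, E. and Wager, S. (2021). Learning when-to-treat policies. *Journal of the American Statistical Association* 116. arXiv:1905.09751.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Rohatgi, D. and Foster, D. (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221, version of December 2026.

Thomas, P. and Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.

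Zhang, B., Tsiatis, A., Laber, E. and Davidian, M. (2013). Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. *Biometrika* 100.

Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: Generalization and optimization. *Operations Research* 71.
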